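\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\inlinesection}[1]{\textbf{{#1}.}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\SSigma}{\mathbf{\Sigma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ols}{\hat\beta_{\text{OLS}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of Consistency for Two-Stage Regularization
with Application to Time Series}
\author{Claude}
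\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Two-stage regularization shrinks an estimator by combining a normal
approximation of its distribution with a prior. Buchweitz, Ahal, Papish and
Adini proved that this preserves consistency when the covariance tends to zero
and the prior density is positive, continuous and bounded. We derive their
result from one chain of inequalities, the standard bound on the length of a
proximal step, with no localization argument. The proof covers estimated
covariance matrices without change. In the time series application it shows
that the normalized procedure is consistent however poorly the covariance is
estimated.

\section{Introduction}

Least squares is often chosen for time series because it stays consistent under
weak assumptions, and a method of regularizing it should keep this property.
Buchweitz, Ahal, Papish and Adini \cite{bapo} proposed such a method, two-stage
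regularization (2REG). Their paper labels no statement a theorem. We regard its
consistency guarantee \cite[proposition 12]{bapo} as the main result, since it
is the one the authors tie to their original motivation. The purpose of this
note is to simplify its proof.

Given an estimator $\hat\beta$, a covariance matrix $\C$ and a prior density
$p$, the normal 2REG estimator $\hat\gamma$ is the posterior mode in the model
$\hat\beta|\beta\sim\NN(\beta,\C)$. Its definition rearranges to
\begin{align}\label{intro_bound}
  \|\hat\gamma-\hat\beta\|^2 \ \leq \ 2\,\|\C\|\,\log\frac{\sup p}{p(\hat\beta)},
\end{align}
and consistency holds because the right-hand side tends to zero. The
ingredients are not new. The idea of comparing the objective with its value at
$\hat\beta$ is already in \cite{bapo}. Moreover, $\hat\gamma$ is a proximal
point of $-\log p$ \cite[chapter 1]{rockafellar_wets}, and (\ref{intro_bound})
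is a matrix form of the one-step estimate for De Giorgi's minimizing movements
\cite[chapters 2--3]{ags}. Our contribution is to observe that this estimate,
used at the random point $\hat\beta$, makes the rest of the original argument
unnecessary.

Related estimators appear in the least squares approximation of Wang and Leng
\cite{wang_leng} and in the proximal estimators of Bassett and Deride
\cite{bassett_deride} (see also \cite{quaini_trojani}). Posterior modes under
vanishing noise are treated by Dashti, Law, Stuart and Voss \cite{dashti}.
These works use further structure, such as a convex penalty or a weight matrix
that converges after scaling. We know of no proof of the result in its full
generality other than the one in \cite{bapo}.

In section \ref{section_time_series} we recall the time series problem, along
with the variance lemma of \cite{bapo}, whose proof we also shorten. In section
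\ref{section_2reg}, which can be read on its own, we prove consistency. In
section \ref{section_cov} we apply it to estimated covariance matrices.
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm
of a matrix.

\section{Time Series Problem}\label{section_time_series}

Consider the linear model $\y=\X\beta^*+\varepsilon$, with a random $n\times d$
design $\X$ of rank $d$. The estimator to be regularized is
$\ols=(\X^T\X)^{-1}\X^T\y$. The case for 2REG in \cite{bapo} is that
autocorrelation and random effects inflate the variance of some coefficients
more than others. Their examples rest on the following formula for a single
covariate.

\begin{lemma}\label{lemma_variance}
  Let $d=1$. Suppose $\X_1,\X_2,\dots$ have uniformly bounded fourth moments,
  and that given $\X_1,\dots,\X_n$ the noise
  $(\varepsilon_1,\dots,\varepsilon_n)$ has mean zero and covariance
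  $\SSigma_n$. Write $S_n=(\X_1^2+\dots+\X_n^2)/n$ and assume that:
  \begin{enumerate}
    \item $S_n\to1$ in probability.
    \item $\|\SSigma_n\|\leq L$ almost surely, for a constant $L$ and all $n$.
    \item From some index on, the variables $1/S_n$ are uniformly integrable.
  \end{enumerate}
  Then $n\Var(\ols)-V_n\to0$, where
  $V_n=\frac1n\sum_{i,j=1}^n\Cov(\X_i\varepsilon_i,\X_j\varepsilon_j)$.
\end{lemma}

This is \cite[lemma 1]{bapo} without its second assumption, which turns out to
be unnecessary. Our condition 2 is the bound used in their proof. Their
statement prints $\SSigma_n/n$ in place of $\SSigma_n$, apparently by mistake.
Appendix \ref{appendix_time_series} contains the proof of lemma
\ref{lemma_variance} and a counterexample to the printed version. We turn to
the main result, which does not depend on the lemma.

\section{Consistency of 2REG Regularization}\label{section_2reg}

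Let $\hat\beta_n$ be any sequence of estimators in $\R^d$, let $\C_n$ be
symmetric positive definite matrices, and let $p$ be a prior density on $\R^d$.
The matrices may be random, and may depend on $\hat\beta_n$ in any way.

\begin{defi}\label{defi_2reg}
  A \textit{normal 2REG estimator} is an estimator $\hat\gamma_n$ that
  maximizes
  $$
  F_n(\beta) \ = \ \exp\Big\{-\tfrac12(\beta-\hat\beta_n)^T\C_n^{-1}
  (\beta-\hat\beta_n)\Big\}\cdot p(\beta).
  $$
\end{defi}

If $p$ is positive, continuous and bounded then a maximizer exists, since $F_n$
is positive, continuous and vanishes at infinity. Ties may be broken
arbitrarily. For nonrandom $\C_n$, the next statement is exactly
\cite[proposition 12]{bapo}.

\begin{prop}[Main result]\label{prop_main}
  Let $p$ be continuous, with $0<p(\beta)\leq M<\infty$ for all $\beta$. If
  $\hat\beta_n\to\beta^*$ and $\C_n\to0$ in probability, then
  $\hat\gamma_n\to\beta^*$ in probability.
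\end{prop}

\begin{proof}
  The least eigenvalue of $\C_n^{-1}$ is $1/\|\C_n\|$, and
  $F_n(\hat\gamma_n)\geq F_n(\hat\beta_n)=p(\hat\beta_n)$. These two facts and
  $p\leq M$ give, in turn,
  \begin{align}\label{chain}
    \frac{\|\hat\gamma_n-\hat\beta_n\|^2}{\|\C_n\|}
    \leq (\hat\gamma_n-\hat\beta_n)^T\C_n^{-1}(\hat\gamma_n-\hat\beta_n)
    \leq 2\log\frac{p(\hat\gamma_n)}{p(\hat\beta_n)}
    \leq 2\log\frac{M}{p(\hat\beta_n)}.
  \end{align}
  By continuity, the last term converges in probability to the finite number
  $2\log(M/p(\beta^*))$. Multiplying by $\|\C_n\|\to0$ gives
  $\hat\gamma_n-\hat\beta_n\to0$, hence $\hat\gamma_n\to\beta^*$, in
  probability.
\end{proof}

The only fact from probability used here is that continuous functions,
including sums and products, preserve convergence in probability
\cite[section 2.1]{vdv}.

\inlinesection{Comparison with other arguments}

The proof in \cite{bapo} fixes a ball around $\beta^*$ and bounds the prior
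from below on it by compactness. From this bound it builds a leverage constant,
and from that a threshold for $\|\C_n\|$. It then chooses two sample sizes
beyond which, with high probability, every point outside a second ball is
excluded. Inequality (\ref{chain}) holds for every $n$ and every sample, and
needs a lower bound on the prior only at $\hat\beta_n$. None of these
constructions is therefore required.

Two other familiar routes do not directly give the full statement. The
nonexpansiveness of proximal maps, as used in \cite[theorem 2.1]{bassett_deride},
requires $-\log p$ to be convex and brings in the condition number of $\C_n$.
Comparing $F_n(\hat\gamma_n)$ with $F_n(\beta^*)$, as is customary for
penalized estimators, leaves the term
$\|\C_n\|(\hat\beta_n-\beta^*)^T\C_n^{-1}(\hat\beta_n-\beta^*)$. This need not
vanish: it equals $n$ when $\C_n=\diag(n^{-1},n^{-4})$ and
$\hat\beta_n-\beta^*=(0,n^{-1})^T$.

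\inlinesection{Further consequences}

Feeding consistency back into (\ref{chain}) shows that a fixed prior has a
negligible effect on the scale set by $\C_n$.

\begin{cor}\label{cor_equivalence}
  In the setting of proposition \ref{prop_main},
  $\C_n^{-1/2}(\hat\gamma_n-\hat\beta_n)\to0$ in probability. In particular, if
  $\C_n^{-1/2}(\hat\beta_n-\beta^*)$ has a limiting distribution, then
  $\C_n^{-1/2}(\hat\gamma_n-\beta^*)$ has the same one.
\end{cor}

\begin{proof}
  Both $p(\hat\gamma_n)$ and $p(\hat\beta_n)$ tend to $p(\beta^*)>0$ in
  probability, so the third term in (\ref{chain}) tends to zero. The second
  term is $\|\C_n^{-1/2}(\hat\gamma_n-\hat\beta_n)\|^2$. The last claim follows
  by Slutsky's lemma.
\end{proof}

The same chain shows that boundedness of the prior is needed only to make the
estimator exist. The idea is that of prox-boundedness
\cite[chapter 1]{rockafellar_wets}.

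\begin{prop}\label{prop_unbounded}
  Proposition \ref{prop_main} holds for every positive continuous $p$, provided
  that the maximizers $\hat\gamma_n$ exist.
\end{prop}

\begin{proof}
  Fix one outcome for which $F_1$ attains its maximum. Let $K$ be that maximum,
  and let $a$ and $b$ be the values of $\|\C_1^{-1}\|$ and $\hat\beta_1$ at
  that outcome. Then $\log p(\beta)\leq\log K+\frac a2\|\beta-b\|^2$ for all
  $\beta$, with $K,a,b$ nonrandom. Hence
  $$
  \log p(\hat\gamma_n) \ \leq \ \log K+a\|\hat\gamma_n-\hat\beta_n\|^2
  +a\|\hat\beta_n-b\|^2 .
  $$
  The first two inequalities in (\ref{chain}) do not involve $M$, and now give
  $$
  \big(1-2a\|\C_n\|\big)\,\|\hat\gamma_n-\hat\beta_n\|^2 \ \leq \
  2\|\C_n\|\bigg(\log\frac{K}{p(\hat\beta_n)}+a\|\hat\beta_n-b\|^2\bigg).
  $$
  In probability, the first factor on the left tends to one and the right-hand
  side tends to zero.
\end{proof}

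We next make use of the fact that $\C_n$ was allowed to be random.

\section{Estimated Covariance}\label{section_cov}

Return to the linear model of section \ref{section_time_series}. The procedure
of \cite[section 4]{bapo} estimates the covariance of $\ols$ by resampling,
shrinks the estimate, and rescales the resulting matrix $\hat\C$ to
$$
\hat\C_{\text{norm}} \ = \ \frac{d}{\tr(\X^T\X\hat\C)}\,\hat\C .
$$
This matrix depends on the data, whereas the consistency proof in \cite{bapo}
is written for a nonrandom sequence. Proposition \ref{prop_main} applies to it,
and asks for no accuracy of $\hat\C$.

\begin{cor}\label{cor_normalized}
  Suppose $\ols$ is consistent, the least eigenvalue $s_n$ of $\X^T\X$ tends to
  infinity in probability, and $p$ is positive, continuous and bounded. For
  each $n$ let $\hat\C$ be any symmetric positive definite random matrix. Then
  the normal 2REG estimator built from $\ols$ and $\hat\C_{\text{norm}}$ is
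  consistent.
\end{cor}

\begin{proof}
  Since $\tr(\X^T\X\hat\C)\geq s_n\tr(\hat\C)\geq s_n\|\hat\C\|$, we have
  $\|\hat\C_{\text{norm}}\|\leq d/s_n\to0$ in probability. Apply proposition
  \ref{prop_main}.
\end{proof}

The prior $\NN(0,\lambda^{-1}\I)$, with $\lambda>0$ fixed, gives the 2REG ridge
estimator $(\X^T\X+\lambda\X^T\X\hat\C_{\text{norm}})^{-1}\X^T\y$. As long as
$\hat\C$ is positive definite, its consistency is thus unaffected by the number
of bootstrap blocks or by the way the covariance shrinkage is tuned.

\appendix

\section{Proofs for the Time Series Problem}\label{appendix_time_series}

We prove lemma \ref{lemma_variance}, starting from the same two conditioning
identities as \cite{bapo}. We use Vitali's theorem: a uniformly integrable
sequence that tends to zero in probability tends to zero in mean
\cite[chapter 5]{gut}.

\begin{proof}[Proof of lemma \ref{lemma_variance}]
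  Put $Q_n=\X^T\SSigma_n\X/n$, so that $0\leq Q_n\leq LS_n$. Since
  $\ols-\beta^*=\X^T\varepsilon/(nS_n)$, conditioning on $\X$ gives
  $n\Var(\ols)=\E[Q_n/S_n^2]$ and $V_n=\E[Q_n]$ for large $n$. Therefore
  $$
  \big|n\Var(\ols)-V_n\big| \ \leq \ L\cdot\E\big|S_n^{-1}-S_n\big| .
  $$
  The variables $S_n^{-1}-S_n$ tend to zero in probability. They are uniformly
  integrable by condition 3 and because
  $\E[S_n^2]\leq\sup_i\E[\X_i^4]<\infty$. So the right-hand side tends to zero.
\end{proof}

\inlinesection{A bound on $\SSigma_n/n$ does not suffice}

Let $T$ be a random positive integer with $\mathbb{P}(T\geq i)=1/i$, and let
$A_i$ be the indicator of $\{T\geq i\}$. Let $R_i,\xi_i$ be uniform random
signs, independent of each other and of $T$. Define
$$
\X_i \ = \ (1+A_i)R_i \qquad;\qquad \varepsilon_i \ = \ \sqrt{i}\,A_i\xi_i .
$$
The covariates are bounded and centered, and the noise has variance one and
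conditional mean zero. As $A_i=|\X_i|-1$, we have
$\SSigma_n=\diag(A_1,2A_2,\dots,nA_n)$, so $\|\SSigma_n/n\|\leq1$. Almost
surely,
$$
1 \ \leq \ S_n \ = \ 1+\frac{3\min(T,n)}{n} \ \to \ 1
\qquad;\qquad
Q_n \ = \ \frac4n\sum_{i=1}^n iA_i \ \to \ 0 .
$$
Thus all four printed assumptions of \cite[lemma 1]{bapo} hold, and
$V_n=\E[Q_n]=4$ for every $n$. However, with probability $1/n$ we have
$T\geq n$, and then $S_n=4$ and $Q_n=2(n+1)$. Consequently
$$
V_n-n\Var(\ols) \ = \ \E\big[Q_n(1-S_n^{-2})\big] \ \geq \
\frac{2(n+1)}{n}\cdot\frac{15}{16} \ > \ \frac{15}{8},
$$
and $n\Var(\ols)$ does not converge to $4$.

\end{document}
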